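\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\SFG}{\mathrm{SFG}}
\newcommand{\Pers}{\mathrm{Pers}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dg}{\partial\Omega}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Inverting the Sliced Figalli--Gigli Distance:\\ sharp bounds for persistence diagrams and measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

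\begin{abstract}
Janthial and Lacombe introduced the Sliced Figalli--Gigli distance $\SFG_p$ in order to build kernels on persistence measures. They proved that on persistence diagrams it has the same convergent sequences as the Figalli--Gigli distance $\FG_p$. Their theorem gives no rate, and they left the case of general measures open.

We prove the equivalence for all persistence measures and all $p\ge1$, and we make it quantitative. For measures in a bounded window with bounded $q$-persistence, $0\le q<p$, we show that $\FG_p\le C\,\SFG_p^{\alpha}$ with $\alpha=\min\{\frac{p-q}{3p-q},\frac1p\}$, and that this exponent is optimal for every $p$ and $q$. For diagrams with at most $N$ points and $N$ large, the optimal exponent is $p/(p+1)$. We also determine the optimal order of the constant in $N$ for $1\le p\le2$, the range in which the kernel is defined. In contrast with the Sliced Wasserstein distance, $\SFG_1$ is not bi-Lipschitz equivalent to $\FG_1$ even on diagrams with three points.
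\end{abstract}

\section{Introduction}

Persistence diagrams summarize the topology of a data set by a collection of intervals. They are compared through the partial transport distances $\FG_p$, which extend to the larger space $\cM^p(\Omega)$ of persistence measures \citep{FG10,DL21a}. That space contains, for example, averages of diagrams. To use kernel methods one replaces $\FG_p$ by a surrogate, and one then needs to know how much information the surrogate loses. For the Sliced Wasserstein distance, \citet{CCO17} gave two-sided linear bounds on diagrams of bounded cardinality.

\citet{JL26} proposed another surrogate, the Sliced Figalli--Gigli distance $\SFG_p$, which is defined on all of $\cM^p(\Omega)$. They proved an upper bound on $\SFG_p$ (their Theorem~1), and showed that $\SFG_p$ and $\FG_p$ induce the same topology on diagrams (their Theorem~2). They also observed that no linear bound of $\FG_p$ by $\SFG_p$ holds on the whole space. They left open the extension of Theorem~2 to measures, and asked for assumptions under which better bounds hold.

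\paragraph{Contributions.} We address both questions.
\begin{enumerate}
\item The two distances induce the same topology on all of $\cM^p(\Omega)$ (Theorem~\ref{thm:top}).
\item On measures in a bounded window with bounded $q$-persistence, $0\le q<p$, they are bi-H\"older equivalent:
\[
c\,\SFG_p^{\,p}\le \FG_p\le C\,\SFG_p^{\,\alpha},\qquad \alpha=\min\Big\{\frac{p-q}{3p-q},\frac1p\Big\}
\]
(Theorems~\ref{thm:stab} and~\ref{thm:meas}). Both exponents are optimal, and there is no logarithmic loss where the two regimes meet. For bounded total mass, $\alpha=1/\max\{3,p\}$.
\item On diagrams with at most $N$ points, all within distance $M$ of the diagonal, and for $1\le p\le2$,
\[
\FG_p^{p+1}\le C\,N^{2p+1/p}\,M\,\SFG_p^p .
\]
The exponents and the power of $N$ are optimal. For $p>2$ we prove the same inequality with a larger power of $N$. For $p=1$ we also find the optimal exponent for infinite diagrams of bounded $q$-persistence (Theorem~\ref{thm:dgm}).
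\end{enumerate}
The bounds on $\FG_p$ come from an explicit right inverse of the adjoint of the slicing map, applied to a transport potential with Lipschitz gradient. Their optimality rests mainly on one observation: cutting every bar into $K$ equal pieces leaves $\SFG_1$ unchanged, but can multiply $\FG_1$ by a factor of order $K$.

\paragraph{Outline.} Section~\ref{sec:back} fixes notation and discusses earlier work. Section~\ref{sec:main} proves the inequalities and the equivalence of topologies. Section~\ref{sec:tight} constructs the examples that establish optimality.

\section{Background}\label{sec:back}

Throughout, $1\le p<\infty$. The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $p$ and, when it is present, on $q$. We write $|E|$ for the Lebesgue measure of $E\subset\R$, and we set $0^0=1$.

\subsection{Distances between persistence diagrams}

Let $\Omega=\{x\in\R^2:x_1<x_2\}$, whose boundary $\dg$ is the diagonal. A point $x$ represents the \emph{bar} $I_x=[x_1,x_2)$, of length $\ell(x)=x_2-x_1=\sqrt2\,d(x,\dg)$. For a non-negative Radon measure $\mu$ on $\Omega$ and $q>0$, put $\Pers_q(\mu)=(\int d(x,\dg)^q\dd\mu)^{1/q}$. Let $\Pers_\infty(\mu)$ be the supremum of $d(\cdot,\dg)$ on the support of $\mu$. The space $\cM^p(\Omega)$ consists of the measures with $\Pers_p(\mu)<\infty$. A \emph{diagram} is a locally finite sum of unit Dirac masses, and its points are counted with multiplicity.

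A measure $\gamma$ on $\overline\Omega\times\overline\Omega$ is \emph{admissible} for $(\mu,\nu)$ if its marginals, restricted to $\Omega$, are $\mu$ and $\nu$. One sets
\[
\FG_p^p(\mu,\nu)=\inf_{\gamma\text{ admissible}}\int|x-y|^p\dd\gamma(x,y).
\]
The same definition applies on the half-line $(0,\infty)$, with boundary $\{0\}$. By adding plans one gets, for countable sums,
\begin{equation}\label{eq:subadd}
\FG_p^p\Big(\sum_i\mu_i,\sum_i\nu_i\Big)\le\sum_i\FG_p^p(\mu_i,\nu_i).
\end{equation}

We use the following results of \citet{DL21a}. The function $\FG_p$ is a metric on $\cM^p(\Omega)$, and the infimum is attained. For finite diagrams it is attained by a matching, in which points may be paired with the diagonal. Finally,
\begin{equation}\label{eq:DL}
\FG_p(\mu_n,\mu)\to0\iff \mu_n\to\mu\text{ vaguely in }\Omega\ \text{ and }\ \Pers_p(\mu_n)\to\Pers_p(\mu).
\end{equation}
We always choose optimal plans with no mass on $\dg\times\dg$. Their total mass is then at most $(\mu+\nu)(\Omega)$.

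\subsection{The Sliced Figalli--Gigli distance}

The \emph{slice} of $\mu$ at $t\in\R$ is the measure on $(0,\infty)$ given by
\[
\mu_t=\int_\Omega \one_{I_x}(t)\,\frac{\delta_{\ell(x)}}{\ell(x)}\dd\mu(x).
\]
The distance of \citet{JL26}, written in terms of lengths of bars, is
\begin{equation}\label{eq:SFG}
\SFG_p^p(\mu,\nu)=2^{-p/2}\int_\R\FG_p^p(\mu_t,\nu_t)\dd t .
\end{equation}
This is the normalization used in their computations,\footnote{The formula displayed in their Definition~1 differs from \eqref{eq:SFG} by a constant factor when $p>1$. Whether bars contain their endpoints affects only countably many slices.} for which $\SFG_p(\mu,0)=\Pers_p(\mu)$. Both $\FG_p$ and $\SFG_p$ are invariant under translations along the diagonal. Both are multiplied by $\lambda$ when the plane is dilated by $\lambda$, and by $\lambda^{1/p}$ when masses are multiplied by $\lambda$. We refer to these operations as \emph{rescaling}.

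For $a>0$ let $Q_\mu(t,a)=\sup\{s>0:\mu_t([s,\infty))\ge a\}$, with $\sup\emptyset=0$. By \citet[Propositions~5 and~7]{JL26}, the image of Lebesgue measure under $Q_\mu(t,\cdot)$ equals $\mu_t$ on $(0,\infty)$, and $\FG_p$ on the half-line is the $L^p$ distance between such quantile functions. Hence
\begin{equation}\label{eq:quantile}
\SFG_p(\mu,\nu)=2^{-1/2}\,\|Q_\mu-Q_\nu\|_{L^p(\R\times(0,\infty))}.
\end{equation}
Let $G(t,s)$ be a bounded Borel function that vanishes for $s\le s_0$, for some $s_0>0$. Fubini's theorem gives
\begin{equation}\label{eq:adjoint}
\iint G(t,Q_\mu(t,a))\dd a\dd t=\int_\Omega\cA G\dd\mu,\qquad\text{where}\quad \cA G(x)=\frac1{\ell(x)}\int_{I_x}G(t,\ell(x))\dd t.
\end{equation}

\subsection{Related works}

\paragraph{Sliced distances between probability measures.} \citet{Bon13} bounded the Wasserstein distance on a ball by a power of its sliced version. \citet{CFMW25} found the optimal exponent for $p=1$, and \citet{Zig26} for all $p$. We borrow from this literature the strategy of representing a smooth test function by one-dimensional ones. Its results concern projections in all directions, and do not apply to the slices $\mu_t$, which all record the same coordinate $\ell$.

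\paragraph{Inverse bounds for persistence diagrams.} \citet{UP26} improved the constants of \citet{CCO17} and extended the comparison to all $p$, for diagrams of bounded cardinality. For persistence spheres and $p=1$, \citet{Peg26} proved continuity of the inverse at compactly supported measures, and a local H\"older bound. These are different constructions from $\SFG_p$. For $\SFG_p$ we know of no inverse result beyond Theorem~2 of \citet{JL26}.

\paragraph{Tools.} Formula \eqref{eq:telescope} below is a dual form of the translation argument by which \citet{JL26} prove injectivity. Lemma~\ref{lem:pot}(i) adapts to $\FG_2$ the inequality $W_2^2\le4Z_2$ between the Wasserstein and Zolotarev distances, due to Rio on the line and to \citet{BB25} in all dimensions. We prove it with the parametrization of \citet{Min62}, which also lets us control the support of the potential. Dyadic strips along the diagonal were used by \citet{DL21b}. The polynomial in Section~\ref{sec:tight} is a switching component in the sense of discrete tomography \citep{HT01}.

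\section{Comparing the sliced and unsliced distances}\label{sec:main}

\subsection{Stability}

For $p>1$, Theorem~1 of \citet{JL26} requires $\Pers_\infty<\infty$ and involves the first-order cost of a plan, which can be infinite. Their construction of plans between slices, combined with H\"older's inequality, gives a bound on all of $\cM^p(\Omega)$.

\begin{thm}\label{thm:stab}
For all $\mu,\nu\in\cM^p(\Omega)$,
\[
\SFG_p^p(\mu,\nu)\le\tfrac32\big(\Pers_p(\mu)^{p-1}+\Pers_p(\nu)^{p-1}\big)\,\FG_p(\mu,\nu).
\]
\end{thm}

\begin{proof}
Let $x,y\in\overline\Omega$ be not both on the diagonal, say with $u=\ell(x)\ge v=\ell(y)$. Put $r=\sqrt2|x-y|$, so that $|I_x\triangle I_y|\le r$ and $u-v\le r$. We define a plan $\gamma_t^{x,y}$ between the slices of $\delta_x$ and $\delta_y$, a diagonal point having zero slices. If $t\in I_x\triangle I_y$, pair the only atom with $0$. If $t\in I_x\cap I_y$, move mass $1/u$ from $u$ to $v$, and mass $1/v-1/u$ from $0$ to $v$. The cost, integrated over $t$, is at most
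\[
ru^{p-1}+\frac vu\big[(u-v)^p+v^{p-1}(u-v)\big]\le r\Big[u^{p-1}+\frac vu(u-v)^{p-1}+v^{p-1}\Big]\le\tfrac32r\,(u^{p-1}+v^{p-1}).
\]
For the last step, the middle term is at most $u^{p-1}/2$ if $v\le u/2$, and at most $v^{p-1}$ otherwise.

Let $\gamma$ be optimal for $\FG_p(\mu,\nu)$. Then $\int\gamma_t^{x,y}\dd\gamma(x,y)$ is admissible for $(\mu_t,\nu_t)$, so
\[
\SFG_p^p(\mu,\nu)\le\tfrac32\int|x-y|\,\big(d(x,\dg)^{p-1}+d(y,\dg)^{p-1}\big)\dd\gamma .
\]
This is the claim for $p=1$. For $p>1$, apply H\"older's inequality.
\end{proof}

\begin{rem}\label{rem:stab}
The power of $\FG_p$ cannot be raised. For $\mu=\delta_{(0,1+\eps)}$ and $\nu=\delta_{(0,1)}$ we have $\FG_p\le\eps$, while the slices with $1\le t<1+\eps$ give $\SFG_p^p\ge2^{-p/2}\eps$.
\end{rem}

\subsection{Equivalence of topologies}

\begin{thm}\label{thm:top}
For $\mu_n,\mu\in\cM^p(\Omega)$, one has $\FG_p(\mu_n,\mu)\to0$ if and only if $\SFG_p(\mu_n,\mu)\to0$.
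\end{thm}

The proof uses a right inverse of $\cA$. Let $\phi(b,s)$ be a $C^1$ function that vanishes for all sufficiently negative $b$, and set
\begin{equation}\label{eq:telescope}
G(t,s)=s\sum_{j\ge1}\partial_b\phi(t-js,s).
\end{equation}
Integrating term by term gives a telescoping sum. For $s>0$,
\begin{equation}\label{eq:inverse}
\cA G(b,b+s)=\sum_{j\ge1}\big[\phi(b-(j-1)s,s)-\phi(b-js,s)\big]=\phi(b,s).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
For both metrics, $\Pers_p$ is the distance to the zero measure. So either convergence implies $\Pers_p(\mu_n)\to\Pers_p(\mu)$. The direct implication then follows from Theorem~\ref{thm:stab}.

Assume that $\SFG_p(\mu_n,\mu)\to0$. By \eqref{eq:DL}, it remains to prove vague convergence. For each strip $\Sigma=\{s_0\le\ell\le s_1\}$ with $s_0>0$, the number $m=\sup_n(\mu_n+\mu)(\Sigma)$ is finite. It therefore suffices to test against a function $g\in C_c^\infty(\Omega)$, which we take supported in $\Sigma$.

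Define $G$ by \eqref{eq:telescope} with $\phi(b,s)=g(b,b+s)$. It is smooth and vanishes unless $s\in[s_0,s_1]$. It is bounded, because the number of nonzero terms is bounded uniformly in $(t,s)$. Put $G_T(t,s)=(1-|t|/T)_+\,G(t,s)$. This function is Lipschitz in $s$, with a constant $C_T$ independent of $t$. By \eqref{eq:inverse}, for $x\in\Sigma$,
\[
|\cA G_T(x)-g(x)|\le\frac{s_1\|G\|_\infty+|x_1g(x)|}{T}\le\frac{C_g}{T},
\]
and both functions vanish outside $\Sigma$. By \eqref{eq:adjoint}, the set where $Q_{\mu_n}$ or $Q_\mu$ lies in $[s_0,s_1]$ has measure at most $m$. Applying \eqref{eq:adjoint} to $G_T$ and using H\"older's inequality, we get
\[
\Big|\int g\dd(\mu_n-\mu)\Big|\le C_T\,m^{1-1/p}\,\|Q_{\mu_n}-Q_\mu\|_{L^p}+\frac{C_g\,m}{T}.
\]
Let $n\to\infty$, using \eqref{eq:quantile}, and then $T\to\infty$.
\end{proof}

\subsection{The inverse bound for persistence measures}

For $q\ge0$ and $R,m>0$, let $\cK_q(R,m)$ be the set of measures concentrated on the window $\{0\le x_1<x_2\le R\}$ and satisfying $\int\ell^q\dd\mu\le m$. For $q=0$ this bounds the total mass. For $q>0$ it allows infinite mass, and is the bounded total persistence condition of \citet{CEHM10}.

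\begin{thm}\label{thm:meas}
Let $0\le q<p$ and $\alpha=\min\{\frac{p-q}{3p-q},\frac1p\}$. For all $\mu,\nu\in\cK_q(R,m)$,
\begin{equation}\label{eq:main}
\FG_p(\mu,\nu)\lesssim (mR^{p-q})^{(1-\alpha)/p}\ \SFG_p(\mu,\nu)^\alpha .
\end{equation}
No bound $\FG_p\le C\,\SFG_p^{\alpha'}$ with $\alpha'>\alpha$ holds on $\cK_q(R,m)$. If $q\ge1$ and $\alpha=\frac{p-q}{3p-q}$, none holds even on the finite diagrams of this class.
\end{thm}

We prove the inequality here and its optimality in Section~\ref{sec:tight}. The first lemma provides a test function. Its second part will be needed only for diagrams.

\begin{lemma}\label{lem:pot}
Let $\mu,\nu\in\cM^2(\Omega)$ have finite mass.
\begin{enumerate}
\item[(i)] There is $f\in C^1(\R^2)$ with $\Lip(\nabla f)\le4$ such that $f$ and $\nabla f$ vanish on $\dg$, and
\[
\FG_2^2(\mu,\nu)\le\int f\dd(\mu-\nu).
\]
Moreover, $|x-y|\le d(x,\dg)+d(y,\dg)$ on the support of any optimal plan for $\FG_2(\mu,\nu)$.
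\item[(ii)] Suppose that $\mu,\nu$ are diagrams with at most $N$ points each. Then $f$ can be chosen so that $f$ and $\nabla f$ also vanish on $\{z:z_1\notin E\}$, for an open set $E\subset\R$ with $|E|\lesssim\sqrt N\,\FG_2(\mu,\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $\Gamma\subset\R^2\times\R^2$ is \emph{cyclically monotone} if $\sum_j|x^j-y^j|^2\le\sum_j|x^{j+1}-y^j|^2$ for every finite cyclic list of pairs $(x^j,y^j)\in\Gamma$. Such a set lies in the graph of $\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$. The map $P=(\id+\partial\varphi)^{-1}$ is single-valued, everywhere defined, and the gradient of a $C^1$ function \citep[Theorems~24.8 and~31.5]{Roc70}. For $y\in\partial\varphi(x)$, the map $2P-\id$ sends $x+y$ to $x-y$. It is therefore $1$-Lipschitz, by monotonicity of $\partial\varphi$.

Choose $f$ with $\nabla f(z)=2(2P-\id)(2z)$. Then $\Lip(\nabla f)\le4$, and for $(x,y)\in\Gamma$,
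\begin{equation}\label{eq:minty}
\nabla f\Big(\frac{x+y}2\Big)=2(x-y),\qquad f(x)-f(y)\ge|x-y|^2 .
\end{equation}
The inequality follows by expanding $f$ at the midpoint, since each of the two remainders is at most $|x-y|^2/2$ in absolute value.

(i) Let $\gamma$ be optimal and let $\lambda$ be a finite measure with support $\dg$. Put $\gamma'=\gamma+(\id,\id)_\#\lambda$. Every coupling of the marginals of $\gamma'$ is admissible for $(\mu,\nu)$. So $\gamma'$ is an optimal coupling in the classical sense, with finite quadratic cost, and its support $\Gamma$ is cyclically monotone \citep[Theorem~2.3]{GM96}.

Since $(z,z)\in\Gamma$ for $z\in\dg$, \eqref{eq:minty} gives $\nabla f=0$ on $\dg$. After subtracting a constant, $f=0$ there too, and so $|f|\le2d(\cdot,\dg)^2$. Integrating \eqref{eq:minty} against $\gamma$ proves the inequality. For $(x,y)\in\Gamma$ and $z\in\dg$, monotonicity gives $(x-z)\cdot(y-z)\ge0$, that is, $|x-y|\le2|\frac{x+y}2-z|$. Minimizing over $z$ proves the last assertion.

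(ii) We may assume $F=\FG_2(\mu,\nu)>0$. Take an optimal matching $(x^i,y^i)_{1\le i\le n}$ with $n\le2N$, and set
\[
r_i=|x^i-y^i|,\qquad \eps=F/\sqrt n,\qquad w_i=\eps+r_i^2/\eps,\qquad w=\sum_iw_i\,\delta_{x^i_1}.
\]
Let $E$ be the open set of those $b\in\R$ for which $w((b-s,b+s))>s/3$ for some $s>0$. The weak-type Hardy--Littlewood maximal inequality gives $|E|\lesssim w(\R)=2\sqrt n\,F$. Put $Z=\dg\cup\{z\in\R^2:z_1\notin E\}$. We claim that
\[
\Gamma=\{(x^i,y^i):1\le i\le n\}\cup\{(z,z):z\in Z\}
\]
is cyclically monotone.

A cycle with a repeated pair splits into shorter cycles, so we consider only cycles of distinct pairs. Those made of matched pairs alone satisfy the inequality by optimality. We cut any other cycle at its pairs $(z,z)$ with $z\in Z$. It then suffices to prove, for $z,z'\in Z$ and distinct indices relabelled $1,\dots,k$, $k\ge1$, that
\begin{equation}\label{eq:chain}
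\sum_{i=1}^kr_i^2\le|x^1-z|^2+\sum_{i=1}^{k-1}|x^{i+1}-y^i|^2+|z'-y^k|^2 .
\end{equation}
Suppose that this fails. The polygonal line $z,x^1,y^1,\dots,x^k,y^k,z'$ has at most $3k$ sides, whose squared lengths sum to less than $2\sum_{i\le k}r_i^2$. Since $r\le(\eps+r^2/\eps)/2$ for every $r$, its length is at most $\frac32W$, where $W=\sum_{i\le k}w_i$. Thus $w((z_1-2W,z_1+2W))\ge W$, and $z_1\in E$. Likewise $z_1'\in E$. Hence $z,z'\in\dg$. But then replacing these $k$ pairs by the pairs on the right of \eqref{eq:chain} gives a cheaper admissible plan, a contradiction.

Now take $f$ associated with this $\Gamma$. By \eqref{eq:minty}, $\nabla f=0$ on $Z$. The set $Z$ is the union of the diagonal and of vertical lines, which all meet it. So $f$ is constant on $Z$, and we conclude as in (i).
\end{proof}

We next localize in the length of the bars. Fix $\mu,\nu\in\cM^p(\Omega)$ and write $S=\SFG_p(\mu,\nu)$. For $h\in2^{\mathbb Z}$, define
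\[
L_h=\{h/2<\ell<2h\},\qquad m_h=(\mu+\nu)(L_h),\qquad S_h=\|Q_\mu-Q_\nu\|_{L^p(A_h)},
\]
where $A_h$ is the set on which $Q_\mu$ or $Q_\nu$ lies in $(h/2,2h)$. Each point belongs to at most four sets $A_h$, so
\begin{equation}\label{eq:Sh}
\sum_hS_h^p\lesssim S^p .
\end{equation}
For $K\ge1$, call the layer $L_h$ \emph{$K$-confined} if there are finitely many disjoint intervals, each of length at most $Kh$, such that $I_x$ lies in one of them for $(\mu+\nu)$-almost every $x\in L_h$.

\begin{lemma}\label{lem:inv}
Assume that $L_h$ is $K$-confined. Let $g\in C^1(\R^2)$ vanish outside $L_h$, with $\Lip(\nabla g)\le1$. Let $E\subset\R$ be a Borel set, possibly $\R$, such that $g$ and $\nabla g$ vanish on $\{z:z_1\notin E\}$. Then
\[
\Big|\int g\dd(\mu-\nu)\Big|\lesssim K^2h\,\Big(m_h\min\Big\{1,\frac{|E|}{Kh}\Big\}\Big)^{1-1/p}S_h .
\]
\end{lemma}

\begin{proof}
Since $g$ and $\nabla g$ vanish on the boundary of $L_h$, we have $|\nabla g|\lesssim h$ and $|g|\lesssim h^2$. Fix a smooth function $\theta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For each confining interval $J$, with left endpoint $t_J$, put
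\[
\phi_J(b,s)=\theta\Big(\frac{b-t_J}h\Big)\,g(b,b+s).
\]
Then $|\partial_b\phi_J|\lesssim h$ and $\Lip(\partial_b\phi_J)\lesssim1$. Also, $\partial_b\phi_J(b,s)=0$ unless $b\in E$, $b>t_J-h$ and $h/2<s<2h$.

For $t\in J$, define $G(t,s)$ by \eqref{eq:telescope} with $\phi=\phi_J$. Set $G(t,s)=0$ if $t$ is in none of the intervals. If $I_x\subset J$, then $x_1\ge t_J$, and \eqref{eq:inverse} gives $\cA G(x)=g(x)$. Both functions vanish outside $L_h$. Hence $\cA G=g$ almost everywhere for $\mu+\nu$.

The $j$-th term of $G(t,s)$ can be nonzero only if $js<(K+1)h$, which forces $j\le4K$. Each such term is Lipschitz in $s\in[0,\infty)$, with constant $\lesssim h+jh\lesssim Kh$. The number of nonzero terms at $(t,s)$ is at most
\[
H(t,s)=\one_{(h/2,2h)}(s)\ \#\{1\le j\le4K:\ t-js\in E\}.
\]
Only the terms that are nonzero at $s$ or at $s'$ contribute to $G(t,s)-G(t,s')$. Therefore
\begin{equation}\label{eq:Glip}
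|G(t,s)-G(t,s')|\lesssim Kh\,|s-s'|\,\big(H(t,s)+H(t,s')\big).
\end{equation}

The translates $I_x-j\ell(x)$ are disjoint, so $\cA H\le\min\{4K,2|E|/h\}\,\one_{L_h}$. Consider $\bar H(t,a)=H(t,Q_\mu(t,a))+H(t,Q_\nu(t,a))$. It vanishes outside $A_h$ and is at most $8K$. By \eqref{eq:adjoint}, its integral is at most $m_h\min\{4K,2|E|/h\}$. Now \eqref{eq:adjoint}, \eqref{eq:Glip} and H\"older's inequality give
\[
\Big|\int g\dd(\mu-\nu)\Big|\lesssim Kh\iint|Q_\mu-Q_\nu|\,\bar H\le Kh\,S_h\,(8K)^{1/p}\Big(\iint\bar H\Big)^{1-1/p},
\]
which is the claim.
\end{proof}

Fix a non-negative $\chi\in C_c^\infty((1/2,2))$ with $\sum_{h\in2^{\mathbb Z}}\chi(s/h)=1$ for $s>0$, and put $\chi_h=\chi(\ell/h)$. A function $f$ from Lemma~\ref{lem:pot} satisfies $|f|\lesssim h^2$ and $|\nabla f|\lesssim h$ on $L_h$. Consequently,
\begin{equation}\label{eq:cut}
\Lip\big(\nabla(\chi_hf)\big)\lesssim1 .
\end{equation}
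Let $F_h=\FG_p^p(\chi_h\mu,\chi_h\nu)$. By \eqref{eq:subadd}, $\FG_p^p(\mu,\nu)\le\sum_hF_h$.

\begin{prop}\label{prop:layer}
Let $\omega=\min\{1,p/2\}$. If $L_h$ is $K$-confined, then
\[
F_h\lesssim\min\big\{m_hh^p,\ m_h^{1-\omega/p}\,h^{p-\omega}\,(K^2S_h)^\omega\big\}.
\]
\end{prop}

\begin{proof}
Pairing all the mass with the diagonal gives the first bound. For the second, apply Lemma~\ref{lem:pot}(i) to $\chi_h\mu$ and $\chi_h\nu$. Then \eqref{eq:cut} and Lemma~\ref{lem:inv} with $E=\R$ give
\[
D:=\FG_2^2(\chi_h\mu,\chi_h\nu)\le\int\chi_hf\dd(\mu-\nu)\lesssim K^2h\,m_h^{1-1/p}S_h .
\]
An optimal plan for $D$ has mass at most $m_h$, and its displacements are $\lesssim h$ by Lemma~\ref{lem:pot}(i). Evaluating its $p$-cost, we find $F_h\lesssim h^{p-2}D$ if $p\ge2$, and $F_h\le m_h^{1-p/2}D^{p/2}$ if $p\le2$.
\end{proof}

To sum over the layers we use the estimate
\begin{equation}\label{eq:sum}
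\sum_{h\in2^{\mathbb Z}}h^a\min\{1,(h^{-\kappa}S)^\omega\}\le C(a,\kappa,\omega)\,S^{a/\kappa}\qquad(0<a<\omega\kappa).
\end{equation}
It follows by splitting the sum at $h=S^{1/\kappa}$ into two geometric series.

\begin{proof}[Proof of \eqref{eq:main}]
By rescaling, assume $R=m=1$. Only the layers with $h\le1$ carry mass. They are $(1/h)$-confined by the single interval $[0,1]$, and $\sum_hh^qm_h\lesssim1$. Put $\kappa=3-q/p$.

Suppose first that $p-q<\kappa$, so that $\alpha=\frac{p-q}{3p-q}$. Then $p-q<\omega\kappa$. Indeed, this is the assumption if $p\ge2$, and $\omega\kappa=(3p-q)/2>p-q$ if $p\le2$. Inserting $m_h\lesssim h^{-q}$ and $S_h\lesssim S$ in Proposition~\ref{prop:layer} gives
\[
F_h\lesssim h^{p-q}\min\{1,(h^{-\kappa}S)^\omega\}.
\]
By \eqref{eq:sum}, $\FG_p^p(\mu,\nu)\lesssim S^{(p-q)/\kappa}=S^{p\alpha}$.

Suppose now that $p-q\ge\kappa$, so that $\alpha=1/p$. This means $p-3\ge q(1-1/p)$, and in particular $\omega=1$. For $h\le1$, Proposition~\ref{prop:layer} gives
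\[
F_h\lesssim m_h^{1-1/p}h^{p-3}S_h\le(h^qm_h)^{1-1/p}S_h .
\]
By H\"older's inequality and \eqref{eq:Sh}, $\FG_p^p(\mu,\nu)\lesssim(\sum_hh^qm_h)^{1-1/p}(\sum_hS_h^p)^{1/p}\lesssim S$.
\end{proof}

For $1\le p\le2$ and $\sigma>0$, the kernel $\exp(-\SFG_p^p/\sigma^2)$ is positive semi-definite \citep{JL26}. Let $\Phi$ be its feature map.

\begin{cor}
The map $\Phi$ is a homeomorphism from $(\cM^p(\Omega),\FG_p)$ onto its image. On $\cK_q(R,m)$ with $0\le q<p$, there are $c,C>0$, depending on $p,q,R,m,\sigma$, such that
\[
c\,\FG_p(\mu,\nu)^{\frac{p(3p-q)}{2(p-q)}}\le\|\Phi(\mu)-\Phi(\nu)\|\le C\,\FG_p(\mu,\nu)^{1/2}.
\]
Both exponents are optimal.
\end{cor}

\begin{proof}
We have $\|\Phi(\mu)-\Phi(\nu)\|^2=2-2\exp(-\SFG_p^p(\mu,\nu)/\sigma^2)$, which is comparable to $\SFG_p^p(\mu,\nu)$ on bounded sets. Apply Theorems~\ref{thm:stab}--\ref{thm:meas} and Remark~\ref{rem:stab}.
\end{proof}

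\subsection{The inverse bounds for persistence diagrams}

A layer that contains $n\ge1$ bars is $2n$-confined by the connected components of their union. For diagrams we can therefore do without a window.

\begin{thm}\label{thm:dgm}
Let $\mu,\nu$ be persistence diagrams.
\begin{enumerate}
\item[(a)] Suppose that each has at most $N$ points, and let $M=\max\{\Pers_\infty(\mu),\Pers_\infty(\nu)\}$. Then
\begin{equation}\label{eq:N}
\FG_p^{p+1}(\mu,\nu)\lesssim N^{\tau}M\,\SFG_p^p(\mu,\nu),\qquad
\tau=\begin{cases}2p+1/p&\text{if }p\le2,\\ (5p-1)/2&\text{if }p\ge2.\end{cases}
\end{equation}
Conversely, for every $p$ and every $N\ge N_0(p)$, there are such pairs with $\FG_p/M$ positive and arbitrarily small, and with $\FG_p^{p+1}\gtrsim N^{2p+1/p}M\,\SFG_p^p$.
\item[(b)] Let $0<q<1$, and suppose that $M_q=\max\{\Pers_q(\mu),\Pers_q(\nu)\}$ is finite. Then
\begin{equation}\label{eq:inf}
\FG_1(\mu,\nu)\lesssim M_q^{1-\beta}\,\SFG_1(\mu,\nu)^\beta,\qquad\beta=\min\Big\{\frac12,\frac{1-q}{1+q}\Big\},
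\end{equation}
and $\beta$ cannot be increased.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of \eqref{eq:N} and \eqref{eq:inf}]
(a) Let $F=\FG_2(\mu,\nu)$, and take $f$ and $E$ from Lemma~\ref{lem:pot}(ii). Every layer is $4N$-confined and has $m_h\le2N$. Only those with $h<2\sqrt2M$ carry mass. By \eqref{eq:cut} and Lemma~\ref{lem:inv},
\[
F^2\le\sum_h\int\chi_hf\dd(\mu-\nu)\lesssim\sum_{h<2\sqrt2M}N^2h^{1/p}|E|^{1-1/p}S\lesssim N^2M^{1/p}(\sqrt N\,F)^{1-1/p}S .
\]
Raising to the power $p$ gives $F^{p+1}\lesssim N^{(5p-1)/2}MS^p$. An optimal matching for $\FG_2$ has at most $2N$ pairs. Evaluating its $p$-cost gives $\FG_p\le(2N)^{1/p-1/2}F$ for $p\le2$, and $\FG_p\le F$ for $p\ge2$. This proves \eqref{eq:N}.

(b) After a dilation, assume $M_q=1/\sqrt2$. Then all bars have length at most $1$, and $\sum_hh^qm_h\lesssim1$. For a nonempty layer, Proposition~\ref{prop:layer} with $p=1$ and $K=2m_h$ gives
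\[
F_h\lesssim\min\{m_hh,\ (m_h^3hS_h)^{1/2}\}.
\]
If $q\le1/3$, then $\sum_hm_h^3h\le\sum_h(h^qm_h)^3\lesssim1$. The Cauchy--Schwarz inequality and \eqref{eq:Sh} give $\sum_hF_h\lesssim S^{1/2}$. If $q>1/3$, we use $F_h\lesssim h^{1-q}\min\{1,(h^{-1-q}S)^{1/2}\}$. Since $1-q<(1+q)/2$, \eqref{eq:sum} gives $\sum_hF_h\lesssim S^{(1-q)/(1+q)}$.
\end{proof}

\section{Tightness of the bounds}\label{sec:tight}

\subsection{Diagrams with nearly equal slices}

\begin{prop}\label{prop:ex}
Let $k=\lceil2p-1\rceil$ and $\eps_0=1/(4k+4)$. For every integer $K\ge1$ and every $0<\eps\le\eps_0/K$, there are diagrams $\mu,\nu$ with at most $N_0(p)K$ points each such that
\[
\FG_p^p(\mu,\nu)\gtrsim K\eps^p,\qquad\SFG_p^p(\mu,\nu)\lesssim K^{2-2p}\eps^{p+1}.
\]
All their bars lie in $[-1,2]$ and have length between $\frac3{4K}$ and $\frac5{4K}$.
\end{prop}

\begin{proof}
\textbf{First step: construction.} Define integers $c_{ij}$, $0\le i,j\le k+1$, by
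\[
\sum_{i,j}c_{ij}X^iY^j=(1-X)^k(1-Y)^k(1-XY).
\]
Cut each interval $[i\eps,1+j\eps)$ into $K$ consecutive bars of equal length $s_{j-i}$, where $s_r=(1+r\eps)/K$. Put $|c_{ij}|$ copies of these bars in $\mu$ if $c_{ij}>0$, and in $\nu$ if $c_{ij}<0$. All the lengths $s_{j-i}$ belong to the grid
\[
\Lambda=\{1/K+n\eps/K^2:\ n\in\mathbb Z,\ |n|\le(k+1)K\}\subset\big[\tfrac3{4K},\tfrac5{4K}\big].
\]
Let $C_0=\frac43\sum|c_{ij}|$ and $B=3C_0$, an integer. For each $s\in\Lambda$, add to both diagrams $B$ bars of length $s$ centred at $0$, and $B$ bars of length $s$ centred at $1$. We call these the \emph{common} bars. The assertions on the number, position and length of the bars follow.

\textbf{Second step: lower bound on $\FG_p$.} Put $\lambda_n=(n+\frac12)/K$ for $0\le n<K$. The $n$-th piece of $[i\eps,1+j\eps)$ has midpoint
\[
\lambda_n+\eps\big((1-\lambda_n)i+\lambda_nj\big)\in\big[\lambda_n,\lambda_n+\tfrac1{4K}\big].
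\]
At least $K/3$ indices $n$ satisfy $\frac14\le\lambda_n\le\frac34$. Since $c_{00}=1$, for each of them $\mu$ contains a bar with midpoint $\lambda_n$. The midpoint of every bar of $\nu$ differs from $\lambda_n$ by at least $\eps/4$. So the corresponding point of $\mu$ is at distance at least $\eps/4$ from all points of $\nu$, and also from the diagonal. Hence $\FG_p^p(\mu,\nu)\ge\frac K3(\eps/4)^p$.

\textbf{Third step: upper bound on $\SFG_p$.} The difference of the slices is
\[
\zeta_t=\mu_t-\nu_t=\sum_{i,j:\ i\eps\le t<1+j\eps}\frac{c_{ij}}{s_{j-i}}\,\delta_{s_{j-i}} ,
\]
which has total variation at most $C_0K$. Let $T=[0,(k+1)\eps]\cup[1,1+(k+1)\eps]$. For $t\notin T$, the sum is empty or runs over all $(i,j)$. The factor $1-XY$ gives $\sum_{j-i=r}c_{ij}=0$ for each $r$. Thus $\zeta_t=0$ for $t\notin T$.

For $t$ in the first interval of $T$, the condition in the sum involves only $i$. For fixed $i$, the polynomial $\sum_jc_{ij}Y^j$ is divisible by $(1-Y)^k$. So $\sum_jc_{ij}/s_{j-i}$ is a combination, with coefficients depending only on $k$ and $i$, of $k$-th finite differences of $j\mapsto K/(1+(j-i)\eps)$. The $k$-th derivative of this function on $[0,k+1]$ is $O(K\eps^k)$. Therefore
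\begin{equation}\label{eq:mass}
|\zeta_t((0,\infty))|\lesssim K\eps^k .
\end{equation}
Exchanging the roles of $i$ and $j$ proves \eqref{eq:mass} on the second interval of $T$.

Fix $t\in T$. Write $\Lambda=\{v_1<v_2<\cdots\}$ and $v_0=0$. For each $v_n\in\Lambda$, move mass $\zeta_t([v_n,\infty))$ from $v_n$ to $v_{n-1}$, reversing the direction if this number is negative. The net mass leaving $v_n$ is $\zeta_t(\{v_n\})$, and the gross mass leaving it is at most $2C_0K$. That much mass is available. Indeed, the common bars have half-length at least $\frac3{8K}>(k+1)\eps$, so $\mu_t(\{v_n\})\ge\frac45BK\ge2C_0K$.

Leaving the rest of $\mu_t$ in place, we obtain an admissible plan for $(\mu_t,\nu_t)$. By \eqref{eq:mass}, the move between $v_1$ and $0$ costs $\lesssim K^{1-p}\eps^k$. The $O(K)$ other moves cost $\lesssim K(\eps/K^2)^p$ each. Since $\eps^{k-p}\le\eps^{p-1}\le K^{1-p}$, we get $\FG_p^p(\mu_t,\nu_t)\lesssim K^{2-2p}\eps^p$. Integrating over $T$, which has measure $\lesssim\eps$, ends the proof.
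\end{proof}

\begin{rem}
For $p=1$ we have $\FG_1(\mu_t,\nu_t)=\int_0^\infty|\zeta_t([s,\infty))|\dd s$, so the common bars can be omitted. With $K=1$, this leaves
\[
\mu=\delta_{(0,1)}+\delta_{(2\eps,1+\eps)}+\delta_{(\eps,1+2\eps)},\qquad
\nu=\delta_{(\eps,1)}+\delta_{(0,1+\eps)}+\delta_{(2\eps,1+2\eps)} .
\]
Here $\FG_1\gtrsim\eps$ and $\SFG_1\lesssim\eps^2$. So the linear lower bound of \citet{CCO17} fails for $\SFG_1$ already on diagrams with three points.
\end{rem}

\subsection{Optimality of the exponents}

With $\eps=\eps_0/K$, Proposition~\ref{prop:ex} gives diagrams $\mu^K,\nu^K$ with $O(K)$ bars, of length comparable to $1/K$, such that
\begin{equation}\label{eq:ex}
\FG_p^p(\mu^K,\nu^K)\gtrsim K^{1-p},\qquad\SFG_p^p(\mu^K,\nu^K)\lesssim K^{1-3p}.
\end{equation}

\begin{proof}[End of the proof of Theorem~\ref{thm:meas}]
Suppose that $\FG_p\le C\,\SFG_p^{\alpha'}$ on $\cK_q(R,m)$, with $\alpha'>0$. By rescaling, such a bound holds on any family with a fixed window and bounded $\int\ell^q$.

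Multiply $\mu^K$ and $\nu^K$ by $K^{q-1}$. The resulting measures have $\int\ell^q\lesssim1$, and satisfy $\FG_p^p\gtrsim K^{q-p}$ and $\SFG_p^p\lesssim K^{q-3p}$. Letting $K\to\infty$ gives $\alpha'\le\frac{p-q}{3p-q}$. If $q\ge1$, we may multiply by the integer $\lceil K^{q-1}\rceil$ instead. This produces finite diagrams, which a fixed translation and dilation bring into $\cK_q(R,m)$.

It remains to show that $\alpha'\le1/p$. Let $\rho$ be the image under $(b,s)\mapsto(b,b+s)$ of the measure $2\dd b\dd s$ on
\[
\big([-1,1]\times(0,1)\big)\setminus\{|b|<1/8,\ s>1/2\},
\]
and let $\rho^\eta=\rho+\eta\,\delta_{(0,1)}$ for $0<\eta<1$. These measures have bounded mass and bars in $[-1,2]$. The point $(0,1)$ is at distance at least $1/8$ from the support of $\rho$ and from the diagonal. So $\FG_p^p(\rho^\eta,\rho)\ge8^{-p}\eta$.

The slices differ only for $t\in[0,1)$, where $\rho_t^\eta=\rho_t+\eta\delta_1$. For such $t$, the density of $\rho_t$ at $s\in(0,1)$ is at least $\frac2s(s-\frac14\one_{s>1/2})\ge1$. Let $\mathcal L$ be Lebesgue measure on $(0,1)$. The quantile functions of $\mathcal L+\eta\delta_1$ and $\mathcal L$ are $\min\{1,(1+\eta-a)_+\}$ and $(1-a)_+$. By \eqref{eq:subadd},
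\[
\FG_p^p(\rho_t^\eta,\rho_t)\le\FG_p^p(\mathcal L+\eta\delta_1,\mathcal L)\le2\eta^p .
\]
Thus $\SFG_p(\rho^\eta,\rho)\lesssim\eta$. Letting $\eta\to0$ gives $\alpha'\le1/p$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:dgm}]
(a) Apply Proposition~\ref{prop:ex} with $K=\lfloor N/N_0(p)\rfloor$. Then $M$ is comparable to $1/K$, and for every $\eps\le\eps_0/K$,
\[
\FG_p^{p+1}\gtrsim K^{1+1/p}\eps^{p+1}\gtrsim K^{2p+1/p}M\,\SFG_p^p .
\]
As $\eps\to0$, we have $\SFG_p\to0$, and so $\FG_p/M\to0$ by \eqref{eq:N}.

(b) Taking $p=K=1$ and $\eps\to0$ shows that the exponent is at most $1/2$. Next, dilate $\mu^K$ and $\nu^K$ by $K^{1-1/q}$. The resulting diagrams have $M_q\lesssim1$. By \eqref{eq:ex}, they satisfy $\FG_1\gtrsim K^{1-1/q}$ and $\SFG_1\lesssim K^{-1-1/q}$. Hence the exponent is at most $\frac{1-q}{1+q}$.
\end{proof}

\begin{rem}
In Theorem~\ref{thm:meas}, there is no uniform modulus of continuity if one allows $q=p$ or removes the window. For the first case, multiply $\mu^K,\nu^K$ by $K^{p-1}$, which keeps $\int\ell^p$ bounded. For the second, dilate them by $K$ and divide their masses by $K$, which keeps both the total mass and the lengths bounded. In both cases \eqref{eq:ex} gives $\FG_p\gtrsim1$ and $\SFG_p\lesssim K^{-2}$.
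\end{rem}

\section{Conclusion}

The Sliced Figalli--Gigli distance metrizes the Figalli--Gigli topology on the whole space of persistence measures. On the classes $\cK_q(R,m)$ with $q<p$, the two distances are bi-H\"older equivalent, and we have determined both exponents.

Two questions about diagrams remain. For $p>2$, we have only located the optimal power of $N$ in \eqref{eq:N} between $2p+1/p$ and $(5p-1)/2$. For the diagrams in $\cK_q(R,m)$ with $q>0$, our results give the optimal exponent when $p=1$, and when $q\ge1$ and $\alpha=\frac{p-q}{3p-q}$. In the other cases it may be larger than the exponent for measures.

\begin{thebibliography}{99}

\bibitem[Bo{\l}botowski and Bouchitt\'e(2025)]{BB25}
K.~Bo{\l}botowski and G.~Bouchitt\'e. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathrm P_2(\R^d)$. arXiv:2511.00232, 2025.

\bibitem[Bonnotte(2013)]{Bon13}
N.~Bonnotte. \emph{Unidimensional and evolution methods for optimal transportation}. PhD thesis, Universit\'e Paris-Sud, 2013.

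\bibitem[Carlier et~al.(2025)]{CFMW25}
G.~Carlier, A.~Figalli, Q.~M\'erigot and Y.~Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

\bibitem[Carri\`ere et~al.(2017)]{CCO17}
M.~Carri\`ere, M.~Cuturi and S.~Oudot. Sliced Wasserstein kernel for persistence diagrams. \emph{ICML}, 2017.

\bibitem[Cohen-Steiner et~al.(2010)]{CEHM10}
D.~Cohen-Steiner, H.~Edelsbrunner, J.~Harer and Y.~Mileyko. Lipschitz functions have $L_p$-stable persistence. \emph{Found. Comput. Math.} 10, 2010.

\bibitem[Divol and Lacombe(2021a)]{DL21a}
V.~Divol and T.~Lacombe. Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. \emph{J. Appl. Comput. Topol.} 5, 2021.

\bibitem[Divol and Lacombe(2021b)]{DL21b}
V.~Divol and T.~Lacombe. Estimation and quantization of expected persistence diagrams. \emph{ICML}, 2021.

\bibitem[Figalli and Gigli(2010)]{FG10}
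A.~Figalli and N.~Gigli. A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. \emph{J. Math. Pures Appl.} 94, 2010.

\bibitem[Gangbo and McCann(1996)]{GM96}
W.~Gangbo and R.~J. McCann. The geometry of optimal transportation. \emph{Acta Math.} 177, 1996.

\bibitem[Hajdu and Tijdeman(2001)]{HT01}
L.~Hajdu and R.~Tijdeman. Algebraic aspects of discrete tomography. \emph{J. Reine Angew. Math.} 534, 2001.

\bibitem[Janthial and Lacombe(2026)]{JL26}
M.~Janthial and T.~Lacombe. Revisiting the Sliced Wasserstein Kernel for persistence diagrams: a Figalli--Gigli approach. arXiv:2602.06539, 2026.

\bibitem[Minty(1962)]{Min62}
G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.

\bibitem[Pegoraro(2026)]{Peg26}
M.~Pegoraro. Persistence spheres: a bi-continuous linear representation of measures for partial optimal transport. arXiv:2603.15384, 2026.

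\bibitem[Rockafellar(1970)]{Roc70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Uribe Casta\~neda and Petrache(2026)]{UP26}
J.~Uribe Casta\~neda and M.~Petrache. Projected and reflected Sliced Wasserstein kernels for persistence diagrams. arXiv:2611.06619, 2026.

\bibitem[Zighem(2026)]{Zig26}
A.~Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

\end{thebibliography}
\end{document}
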